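# Partitioned Local Depths without the Distance Matrix: Approximation Algorithms and Lower Bounds in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we show that partitioned local depths (PaLD), whose standard algorithms take cubic time and quadratic space, can be approximated in near-linear time on low-dimensional data. Consider $n$ points in a metric of fixed doubling dimension whose spread (the ratio of largest to smallest distance) is polynomial in $n$. In $O(\varepsilon^{-2}n\log^3 n)$ expected time we build a representation of the cohesion matrix in which, with high probability, every entry is accurate to $\varepsilon$ times the strong-tie threshold. With the same tolerance on the threshold, we list the strong ties in time near-linear in the number of points and ties, and we prove that this is truly subquadratic. For points in $\mathbb Z^d$ with polylogarithmic bit length, we find the clusters to this tolerance in near-linear time when $d\le3$. In every fixed dimension we prove that approximate PaLD clustering has the same time exponent as halfspace emptiness. We also give a deterministic near-linear algorithm, for fixed doubling dimension and polynomial spread, that computes PaLD exactly for distances perturbed by any fixed relative error.

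## 1. Introduction.

Partitioned local depths (PaLD) turns pairwise distances into a measure of relative closeness called cohesion [3]. Pairs whose mutual cohesion reaches a threshold determined by the data are strong ties, and the connected components of the strong ties are the clusters. The method has no tuning parameters and adapts to variation in density.

These properties come from comparing all triplets of points. Devarakonda and Ballard [7] design blocked algorithms for this $\Theta(n^3)$ computation and prove them communication optimal among three-nested-loops algorithms. Their target is data whose distance matrix fits on one server. Faster matrix kernels cannot move this limit, because the input and output both have $n^2$ entries. The goal of this paper is to compute PaLD with worst-case accuracy guarantees while forming neither matrix. We assume that distances can be evaluated on demand and that the data has low doubling dimension. We make no distributional assumption.

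Section 3 presents the algorithms. We block points by distance scale and use two properties of the blocks. First, a local focus contains the blocks of both its endpoints, which bounds both the cost and the variance of an unbiased estimator of cohesion. Second, the points of a block that have a long strong tie are all strongly tied to one another, so connectivity requires only one bit for each pair of nearby blocks. Table 1 lists the resulting costs.

| Output | Input | Error | Time | Theorem |
|---|---|---|---|---|
| Implicit cohesion matrix and threshold | metric | $O(\varepsilon\tau)$ per entry | $O(\varepsilon^{-2}n\log^2n\log\Delta)$ | 4.4 |
| The $m$ strong ties | metric | $O(\varepsilon\tau)$ in the threshold | $O(\varepsilon^{-2}(n+m)\log^2n\log\Delta)$ | 4.5 |
| Clusters | $b$-bit points of $\mathbb Z^d$, $d\le3$ | $O(\varepsilon\tau)$ in the threshold | $nb\,(\varepsilon^{-1}\log n)^{O(1)}$ | 5.1 |
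| Implicit cohesion matrix, threshold, and clusters | metric | relative $\delta$ in the distances | $(2/\delta)^{O(1)}n\log\Delta$ | 4.6 |

*Table 1: Costs for fixed doubling dimension, spread $\Delta$, and threshold $\tau$. The first three rows give expected times and succeed with high probability. The last is deterministic.*

Section 4 proves lower bounds and analyzes the algorithms for metric inputs. We show that clusters can be much harder to find than cohesion values. There are metrics of constant doubling dimension with $\log\Delta=n^{o(1)}$ on which approximating the cohesion matrix takes $n^{1+o(1)}$ time, while approximating the clusters without perturbing distances takes $n^{2-o(1)}$ distance evaluations.

Section 5 identifies the complexity of clustering Euclidean data. In each fixed dimension $d$, approximate PaLD clustering of integer points has the same exponent as deciding whether any of $n$ points lies in any of $n$ halfspaces in $\mathbb R^d$. Throughout, the constants grow at least exponentially with the dimension, and we report no experiments.

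## 2. Background.

PaLD is due to Berenhaut, Moore, and Melvin [3]. Besides [7], two works address its cost. Baron et al. [2] replace comparisons outside a nearest-neighbor digraph by coin flips. This defines a cheaper variant, and their error bound controls the randomization within that variant. Foley and Lee [10] add one point exactly in $O(n^2)$ time after $O(n^3)$ preprocessing. We know of no earlier $o(n^2)$-time algorithm with a worst-case guarantee for PaLD itself, even in the plane.

We borrow several tools. Our blocks come from hierarchical nets [13, 14]. Estimating a reciprocal size by a waiting time is classical; see Cohen [6] for a related use. Testing one edge per pair of blocks follows the spanning tree algorithms of Callahan and Kosaraju [4], and the deterministic algorithm has the near-field and far-field structure of multipole methods [12]. The closest analogue of our results is the work of Gan and Tao [11] on DBSCAN, which combines hardness from an emptiness problem with a fast algorithm for perturbed distances. In DBSCAN, adjacency of core points is one distance comparison. In PaLD, each tie depends on a sum over all points, and the threshold depends on all triplets.

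Let $\mathcal S$ be a set of $n\ge3$ points with positive distances $d_{xy}$ for $x\ne y$. The *local focus* of $x\ne y$ is
$$\mathcal U_{xy}=\{z\in\mathcal S: d_{xz}\le d_{xy}\text{ or }d_{yz}\le d_{xy}\},\qquad u_{xy}=|\mathcal U_{xy}|.$$
Equal distances split support evenly, as in [3]. The *cohesion* is $c_{xz}=\gamma_{xz}/(n-1)$, where
$$\gamma_{xz}=\sum_{y\ne x}\frac{\chi(x,y,z)}{u_{xy}},\qquad \chi(x,y,z)=\mathbb I_{d_{xz}\le d_{xy}}\Big(\mathbb I_{d_{xz}<d_{yz}}+\tfrac12\mathbb I_{d_{xz}=d_{yz}}\Big).$$
The *threshold* is $\tau=\theta/(n-1)$, where
$$\theta=\frac1{2n}\sum_x\gamma_{xx}=\frac1n\sum_{\{x,y\}}\frac1{u_{xy}}.\tag{2.1}$$
We work with the scaled values $\gamma$ and $\theta$. If $y$ is the $j$th closest point to $x$, counting $x$ itself, then $j\le u_{xy}\le n$. Hence
$$\gamma_{xz}\le\gamma_{xx}\le\ln n,\qquad\theta\ge1/3.\tag{2.2}$$
In particular, an error of $\varepsilon$ in $\gamma_{xz}$ is an error of at most $3\varepsilon\tau$ in $c_{xz}$.

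Let $G(t)$ be the graph joining $x\ne z$ when $\min(\gamma_{xz},\gamma_{zx})\ge t$. The strong ties are the edges of $G(\theta)$.

**Definition 1.** For $0<\varepsilon\le1$, an *$\varepsilon$-graph* is a graph $G$ with $G(\theta+\varepsilon)\subseteq G\subseteq G(\theta-\varepsilon)$. An *$\varepsilon$-clustering* is the partition of $\mathcal S$ into the components of an $\varepsilon$-graph.

Distances are not perturbed in this definition. If the clusters do not change when $\theta$ moves by $\varepsilon$, then an $\varepsilon$-clustering is the exact PaLD clustering.

A metric has *doubling dimension* at most $\kappa\ge1$ if every ball is covered by $2^\kappa$ balls of half the radius. Subsets of $\mathbb R^d$ have $\kappa=O(d)$. We let $\Delta\ge2$ be an upper bound on the spread. *Halfspace emptiness* asks, given integer points and closed halfspaces with integer coefficients in $\mathbb R^d$, whether some point lies in some halfspace.

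## 3. PaLD Algorithms Design.

The definition of $\chi$ and the triangle inequality give
$$\chi(x,y,z)=0\ \text{ if }d_{xy}<d_{xz},\qquad \chi(x,y,z)=1\ \text{ if }d_{xy}>2d_{xz}.\tag{3.1}$$
Comparisons are therefore needed only between distances of similar size, which suggests blocking by scale. We use the following standard construction, proved in Appendix A.

**Lemma 3.1.** *Given $K\ge5$, in $K^{O(\kappa)}n\log\Delta$ time we can compute radii $R_i=2^iR_0$ and nested partitions of $\mathcal S$ into level-$i$ blocks, for $0\le i\le L=O(\log(K\Delta))$, such that:*

1. *All nonzero distances lie in $[KR_0,R_L)$. Level 0 consists of singletons, and level $L$ has one block.*
2. *Each level-$i$ block has a center at distance less than $R_i/4$ from all its points. Distinct level-$i$ centers are at least $R_i/8$ apart.*
3. *Each level-$i$ block has a list of the $K^{O(\kappa)}$ level-$i$ blocks whose centers are within $KR_i$ of its own.*

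We consider two approaches. The *sampled algorithm* keeps all distances and estimates the sums. The *rounded algorithm* perturbs the distances and evaluates the sums exactly.

### 3.1. Sampled Algorithm.

Take $K=5$, and call the blocks in the list of $X$, including $X$ itself, its *neighbors*. A ball of radius $5R_i$ is covered by $2^{7\kappa}$ balls of diameter less than $R_i/8$, so a block has at most $\Lambda=2^{7\kappa}$ neighbors. Let $\mathcal N(X)$ be their union. The neighbor relation is symmetric, so on each level
$$\sum_X|\mathcal N(X)|\le\Lambda n.\tag{3.2}$$

A pair $x,y$ has *level* $i$ if $R_i\le d_{xy}<2R_i$. If $X$ and $Y$ are its level-$i$ blocks, then
$$X\cup Y\subseteq\mathcal U_{xy}\subseteq\mathcal N(X).\tag{3.3}$$
The first inclusion holds because blocks have diameter less than $R_i/2$. The second holds because every point of the focus is within $2d_{xy}<4R_i$ of $x$.

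Algorithm 1 represents each block by $k$ random *pivots*. It estimates $1/u_{xy}$ from the number of draws needed to hit the focus.

**Algorithm 1: Sampled Algorithm.**

1. Set $k=\lceil160\,\varepsilon^{-2}\ln^2n\rceil$.
2. For each level $i<L$ and each level-$i$ block $Y$, draw $k$ independent uniform pivots from $Y$.
3. For each level $i<L$, each level-$i$ block $X$, each $x\in X$, each neighbor $Y$ of $X$, and each of the $k$ pivots $y$ of $Y$ such that $x,y$ has level $i$:
   - Draw independent uniform points of $\mathcal N(X)$ until one lies in $\mathcal U_{xy}$. Let $Q$ be the number of draws.
   - Store at $x$ the level-$i$ *term* $(y,a)$ with weight $a=|Y|\,Q/(k\,|\mathcal N(X)|)$.
4. For all $x$ and $i$, compute the total weight $F_i(x)$ of the terms at $x$ of level at least $i$. This is zero for $i\ge L$.

The terms define an implicit matrix and a threshold,
$$\hat\gamma_{xz}=\sum_{(y,a)\text{ stored at }x}a\,\chi(x,y,z),\qquad \hat\theta=\frac1{2n}\sum_x\hat\gamma_{xx}.$$
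We have $\hat\gamma_{xx}=F_0(x)$. If $x,z$ has level $i$, then by (3.1) the entry $\hat\gamma_{xz}$ equals $F_{i+2}(x)$ plus the contributions of at most $2\Lambda k$ terms of levels $i$ and $i+1$.

### 3.2. Tie and Cluster Algorithm.

Let $\hat G$ join $x\neq z$ when $\min(\hat\gamma_{xz},\hat\gamma_{zx})\ge\hat\theta$. We compute $\hat G$ and its components with no further approximation.

Let $\hat\gamma^{(i)}_{xz}$ be the part of $\hat\gamma_{xz}$ contributed by terms of level at least $i$. For a level-$i$ block $X$, define
$$X^+=\{x\in X:F_i(x)\ge\hat\theta\}.$$
For distinct neighbors $X,Z$ of level $i$, call $(x,z)\in X\times Z$ a *link* if $\min(\hat\gamma^{(i)}_{xz},\hat\gamma^{(i)}_{zx})\ge\hat\theta$.

**Lemma 3.2.** *Each $X^+$ is a clique of $\hat G$. Each link between $X$ and $Z$ is an edge of $\hat G$ and lies in $X^+\times Z^+$. Each edge of $\hat G$ is a link at its own level.*

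*Proof.* If $x,x'\in X^+$, then $d_{xx'}<R_i/2$. By (3.1), every term at $x$ of level at least $i$ contributes its full weight to $\hat\gamma_{xx'}$. Thus $\hat\gamma_{xx'}\ge F_i(x)\ge\hat\theta$, and likewise $\hat\gamma_{x'x}\ge\hat\theta$.

The second claim follows from $\hat\gamma^{(i)}_{xz}\le\min(\hat\gamma_{xz},F_i(x))$.

The ends of a level-$i$ edge lie in distinct blocks, which are neighbors by (3.3). Terms of level below $i$ contribute nothing to either of its entries, by (3.1). ∎

**Algorithm 2: Tie and Cluster Algorithm.** For each level $i<L$, compute the sets $X^+$ and proceed as follows.

- *To list ties:* for all distinct neighbors $X,Z$, test each level-$i$ pair in $X^+\times Z^+$, and output those that are edges of $\hat G$.
- *To find clusters:* merge the points of each $X^+$. For all distinct neighbors $X,Z$ that have a link, merge $X^+$ with $Z^+$.

By Lemma 3.2, the outputs are exactly $\hat G$ and its components. Section 5 gives a fast test for the existence of a link.

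### 3.3. Rounded Algorithm.

Given $0<\delta\le1$, set $K=\lceil5/\delta\rceil$ and apply Lemma 3.1 with parameter $9K$. For $x\ne y$, let $\ell_i(x,y)$ be the distance between the centers of their level-$i$ blocks. The *index* of the pair is the largest $i$ with $\ell_i(x,y)\ge KR_i$. It exists and is less than $L$ by Lemma 3.1(1). For this $i$, define
$$d'_{xy}=\min\{\ell_i(x,y),\,(2K-1)R_i\}\in[KR_i,KR_{i+1}).\tag{3.4}$$
The values $d'$ need not satisfy the triangle inequality, which the definition of PaLD does not require.

The rounded algorithm makes the two passes of the pairwise algorithm of [7], first for focus sizes and then for cohesion. It uses $d'$, and it treats each level-$i$ block as one weighted point when processing pairs of index $i$. Theorem 4.6 gives the details and shows that this compression is exact.

## 4. Algorithm Analysis.

We charge unit cost for an arithmetic operation, a comparison, a distance evaluation, or a uniform random index. Each operation touches $O(1)$ words, so our time bounds also bound the bandwidth cost for any cache size $M$. The $\Omega(n^3/\sqrt M)$ bound of [7] does not apply, because these algorithms do not perform the three-nested-loops computation.

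### 4.1. Lower Bounds.

Two short arguments explain the hypotheses in Table 1.

First, a restriction such as low dimension is necessary. Suppose all distances equal 2, except possibly for one pair at distance 1. That pair raises two diagonal entries $\gamma_{xx}$ by $1/2-1/n$, and detecting it takes $\Omega(n^2)$ distance evaluations.

Second, high accuracy is difficult even on a line. Given integers in $[0,U]$, apply the map $x\mapsto(U^2+1)x+x^2$. It preserves strict inequalities between distances, so no focus grows, and all foci are unchanged if there is no three-term arithmetic progression. If $y<x<z$ is such a progression, then $z$ leaves $\mathcal U_{xy}$, and $\theta$ increases by more than $n^{-3}$. Computing $\theta$ to within $n^{-3}/4$ therefore detects progressions, a problem that is subquadratic-equivalent to 3SUM [8]. We know of no near-linear algorithm for it.

We now turn to clustering. The difficulty is that PaLD chooses its own threshold, so a reduction must control (2.1) without knowing the answer to its instance.

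A *core* is a metric space $A\cup B\cup V$ with $|A|=|B|=|V|=N$ and the following properties, in some unit of length:

- Distances within each part are at most $0.02$.
- Distances from $A$ to $B\cup V$ lie in $[0.98,1.02]$, and distances from $B$ to $V$ lie in $[1.98,2.02]$.
- Each $(x,z)\in A\times B$ is a *hit*, meaning $d_{xz}<d_{xy}$ for all $y\in V$, or a *miss*, meaning $d_{xz}>d_{xy}$ for all $y\in V$.

**Lemma 4.1.** *Let $N=2^{h^2}$ with $h$ sufficiently large. A core in $\mathbb Z^d$ with $b$-bit coordinates can be padded, after a translation, to a set of $n=2^{O(h)}N$ points with $O(b+\log d)+2^{O(h)}$-bit coordinates and the following property. In every $\frac1{10}$-clustering, some cluster meets both $B$ and its complement if and only if there is a hit.*

*Proof.* Given sets $S_1,S_2,\dots$ within an integer distance $r\ge1$ of the origin, form their *comb* by translating $S_j$ by $4^jr$ along the first axis. Distances within a part are at most $2r$. Distances between parts $j'<j$ are within $2r$ of $(4^j-4^{j'})r$. It follows that:

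- The focus of a pair within one part stays in that part.
- The focus of $x\in S_{j'}$ and $y\in S_j$, for $j'<j$, is $S_1\cup\dots\cup S_j$.

To check the second statement, note that $(3\cdot4^{j-1}-2)r\le d_{xy}\le4^jr$. Parts before $S_j$ are within $(4^{j-1}+2)r$ of $x$, and $S_j$ is within $2r$ of $y$. Later parts are at least $(3\cdot4^j-2)r$ from both points.

Let $J=2^h$ and $W_0=\{0\}$, and let $W_l$ be the comb of $J$ copies of $W_{l-1}$. Write $I_l$ for the sum of $1/u_{xy}$ over unordered pairs of $W_l$. Then
$$I_l=JI_{l-1}+J^{l-1}\sum_{j=1}^J\frac{j-1}j.$$
Hence $|W_h|=N$ and $I_h=\iota N$, where $\iota=h\big(1-\frac1J\sum_{j\le J}\frac1j\big)=h-o(1)$.

Let $g$ be the least integer for which
$$f=\sum_{j=1}^g\frac1{j+3}\ge h+\frac56.$$
Then $g=\Theta(e^h)$ and $f=h+5/6+o(1)$. The padded set is the comb of the core followed by $g$ copies of $W_h$. It has $n=(g+3)N$ points, with coordinates of $O(b+\log d+hJ+g)$ bits.

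We evaluate the sum over pairs in (2.1). Pairs inside the copies contribute $g\iota N$. Pairs in different parts contribute $\sum_{j\le g}N\frac{j+2}{j+3}=(g-f)N$. Pairs inside the core contribute $O(N\log N)=O(Nh^2)$, by (2.2). Regardless of the core,
$$\theta=\frac{g\iota+g-f+O(h^2)}{g+3}=h+1+o(1)=f+\frac16+o(1).$$
For large $h$, this gives $f<\theta-\frac1{10}$ and $\theta+\frac1{10}<f+\frac13$.

For $x$ in the core, the padding contributes at most $f$ to $\gamma_{xz}$, and exactly $f$ if $z$ is also in the core. Suppose $(x,z)$ is a hit. Each $y\in V$ is farther than $d_{xz}$ from both points, so it contributes at least $1/(3N)$ to both $\gamma_{xz}$ and $\gamma_{zx}$. Both entries are at least $f+1/3$, and the hit is an edge of $G(\theta+\frac1{10})$.

Suppose there is no hit, and take $z\in B$ and $w\notin B$. A core point $y$ contributes to $\gamma_{zw}$ only if $d_{zy}\ge d_{zw}$ and $d_{wy}\ge d_{zw}$.

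- If $w\in A$, the first inequality fails for $y\in B$, and the second fails for $y\in A\cup V$.
- If $w\in V$, the first fails for $y\in A\cup B$, and the second fails for $y\in V$.
- If $w$ is in the padding, the first always fails.

Thus $\gamma_{zw}\le f$, and no edge of $G(\theta-\frac1{10})$ leaves $B$. ∎

**Theorem 4.2.** *Halfspace emptiness in $\mathbb R^d$, with $N_0$ points and halfspaces and $b$-bit data, reduces in $N_0^{1+o(1)}(bd)^{O(1)}$ time to at most $2d$ instances of $\frac1{10}$-clustering in $\mathbb Z^d$. Each has $N_0^{1+o(1)}$ points with $O(b+\log d)+N_0^{o(1)}$-bit coordinates.*

*Proof.* Replace each halfspace $\langle v,x\rangle\ge c$ by $\langle v,x\rangle\ge c-\frac12$, which contains the same integer points. Split the halfspaces into $2d$ classes by the position and sign of a coordinate of $v$ of largest magnitude, and treat each class separately.

After permuting and reflecting coordinates, write $x=(x_1,x')$. Each halfspace has the form $x_1\ge\langle w,x'\rangle+c'$, with $\|w\|_\infty\le1$ and $|c'|\le2^{b+1}$. At every input point the two sides differ by at least $2^{-b-1}$.

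Apply the map $(x_1,x')\mapsto(\eta^2x_1,\eta x')$ with $\eta=2^{-b}/(1000d)$. The image $A$ of the points lies within $0.001$ of the origin, and each halfspace becomes
$$H=\{x_1\ge\eta\langle w,x'\rangle+\eta^2c'\}.$$
Let $p=(-1,0,\dots,0)$, and let $z_H$ be its reflection in the boundary of $H$. Then $z_H$ is within $0.003$ of $-p$. A point $x\in A$ lies in $H$ exactly when $\|x-z_H\|<\|x-p\|$. These two distances differ by at least the distance from $x$ to the boundary of $H$, which is at least $\eta^22^{-b-2}$.

Let $B=\{z_H\}$ and $V=\{p\}$. Choose the least $h$ allowed by Lemma 4.1 with $N=2^{h^2}\ge N_0$, so that $N\le2^{O(h)}N_0$. Repeat points until each part has $N$ elements. Scale by a sufficiently large factor $2^{O(b)}(dN)^{O(1)}$, and move the elements by $O(N+d)$ to distinct integer points. The comparisons above are preserved, so we obtain a core whose hits correspond to the pairs with $x\in H$. Apply Lemma 4.1, noting that $2^{O(h)}=N_0^{o(1)}$. ∎

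Chen [5, Theorem 1.14] shows that, under the Strong Exponential Time Hypothesis, exact maximum inner product on $O(\log n)$-bit integer vectors requires $n^{2-o(1)}$ time in dimension $2^{O(\log^*n)}$. Binary search reduces that problem to halfspace emptiness. Under the same hypothesis, $\frac1{10}$-clustering of points with $n^{o(1)}$-bit coordinates in that dimension therefore requires $n^{2-o(1)}$ time on a word RAM.

When distances are available only through evaluations, the bound is unconditional.

**Theorem 4.3.** *There is a family of metrics with $\kappa=O(1)$ and $\log\Delta=n^{o(1)}$ on which any algorithm that finds a $\frac1{10}$-clustering with probability $2/3$ needs $n^{2-o(1)}$ distance evaluations in the worst case.*

*Proof.* Let each of $A,B,V$ be a copy of $\{1,\dots,N\}\subset\mathbb R$, and put $D=100N$. Set the distances from $A$ to $V$ to $D$, and those from $B$ to $V$ to $2D-1$. Set each distance from $A$ to $B$ freely to $D-\frac12$ (a hit) or $D+\frac12$ (a miss). Every choice gives a metric, because points within a part are at least 1 apart and $2D-1\le D+(D-\frac12)$.

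Pad this core as in Lemma 4.1, but in the final comb declare the distance between parts $j'<j$ to be exactly $4^jr$, where $r$ bounds their diameters. The foci are as before, so the proof of the lemma applies unchanged. The spread satisfies $\log\Delta=2^{O(h)}=n^{o(1)}$.

A ball meeting several parts of the comb has the form $S_1\cup\dots\cup S_j$ and radius at least $4^jr$. It is covered by two balls of half its radius, one for $S_j$ and one for the rest. A ball inside the core that meets several of $A,B,V$ is covered by three. Every other ball lies in a subset of a line. Thus $\kappa=O(1)$.

The clustering determines the OR of $N^2=n^{2-o(1)}$ bits, and each evaluation reveals at most one bit. Computing OR with bounded error takes $\Omega(N^2)$ queries. ∎

### 4.2. Cost Analysis.

We begin with Algorithm 1. The inclusion $X\subseteq\mathcal U_{xy}$ in (3.3) controls its cost, and the inclusion $Y\subseteq\mathcal U_{xy}$ controls its error.

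**Theorem 4.4.** *For a metric of doubling dimension $\kappa$ and spread at most $\Delta$, Algorithm 1 takes $2^{O(\kappa)}\varepsilon^{-2}n\log^2n\log\Delta$ expected time and space. Any entry $\hat\gamma_{xz}$ can then be evaluated in $2^{O(\kappa)}\varepsilon^{-2}\log^2n+O(\log\log\Delta)$ time. With probability at least $1-2n^{-3}$,*
$$\max_{x,z}|\hat\gamma_{xz}-\gamma_{xz}|\le\varepsilon/2,\qquad|\hat\theta-\theta|\le\varepsilon/4,$$
*and $\hat G$ is an $\varepsilon$-graph.*

*Proof.* Given the pivot $y$, the variable $Q$ is geometric with mean $|\mathcal N(X)|/u_{xy}\le|\mathcal N(X)|/|X|$, by (3.3). Each draw takes constant time once $\mathcal N(X)$ has been listed. By (3.2), the expected cost of one level is of order
$$\sum_X|X|\cdot\Lambda k\cdot\frac{|\mathcal N(X)|}{|X|}\le\Lambda^2kn.$$
Summing over levels gives the construction cost. A query finds its level by binary search and reads at most $2\Lambda k$ terms.

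For the error, fix $x$ and $z$. For each level, each neighbor $Y$ of the block of $x$, and each of the $k$ pivots of $Y$, let $\xi$ be the resulting contribution to $\hat\gamma_{xz}$. Set $\xi=0$ if no term is stored. These variables are independent. If the pivot $y$ has the required level, then
$$\mathbb E[\xi\mid y]=\chi(x,y,z)\,\frac{|Y|}{k\,u_{xy}}.$$
Each $y\ne x$ has exactly one level with $x$, and it lies in a neighboring block on that level. Therefore $\mathbb E\hat\gamma_{xz}=\gamma_{xz}$.

A geometric variable satisfies $\mathbb EQ^j\le\mathbb E[Q(Q+1)\cdots(Q+j-1)]=j!\,(\mathbb EQ)^j$. Since $|Y|\le u_{xy}$ and $0\le\chi\le1$,
$$\mathbb E[\xi^j\mid y]\le j!\,\chi(x,y,z)\Big(\frac{|Y|}{k\,u_{xy}}\Big)^j\le j!\,k^{1-j}\,\mathbb E[\xi\mid y].$$
Writing $\mu=\mathbb E\xi$, for $|\beta|\le k/2$ we obtain
$$\mathbb Ee^{\beta\xi}\le1+\beta\mu+\mu\sum_{j\ge2}|\beta|^jk^{1-j}\le\exp(\beta\mu+2\beta^2\mu/k).$$
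Multiplying these bounds and using (2.2) gives
$$\mathbb Ee^{\beta(\hat\gamma_{xz}-\gamma_{xz})}\le\exp(2\beta^2\ln n/k).$$
Markov's inequality with $\beta=\pm\varepsilon k/(8\ln n)$ now yields
$$\Pr\big[|\hat\gamma_{xz}-\gamma_{xz}|>\varepsilon/2\big]\le2\exp\Big(-\frac{\varepsilon^2k}{32\ln n}\Big)\le2n^{-5}.$$
A union bound covers all $n^2$ entries. The bound on $\hat\theta$ follows from the diagonal entries. The two errors sum to less than $\varepsilon$, so $\hat G$ is an $\varepsilon$-graph. ∎

The cliques of Lemma 3.2 pay for all the pairs tested by Algorithm 2. We also show that polynomial spread forces the strong ties to be sparse.

**Theorem 4.5.** *Algorithms 1 and 2 list the $m$ edges of $\hat G$ in $2^{O(\kappa)}\varepsilon^{-2}(n+m)\log^2n\log\Delta$ time, in addition to the construction time of Theorem 4.4. If $\kappa$ is fixed and $\Delta\le n^a$ for a fixed $a$, then the total expected time is $O(\varepsilon^{-2}n^{2-c})$ for some $c=c(\kappa,a)>0$. The components of $\hat G$ are found within the same bounds.*

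*Proof.* On each level the sets $X^+$ are disjoint cliques of $\hat G$, so $\sum_X|X^+|^2\le n+2m$. Since $|X^+||Z^+|\le\frac12(|X^+|^2+|Z^+|^2)$, the level tests at most $\Lambda(n+2m)$ pairs. Each test costs $O(\Lambda k)$. This proves the first bound.

Next we bound $\theta$ from below. For a point $x$, let $n_i$ be the number of points at distance less than $R_i$ from $x$, with $R_{L+1}=2R_L$, and let $g_i=n_{i+1}/n_i$. Then $\sum_{i<L}\ln g_i=\ln n$ and $g_L=1$. If $X$ is the level-$i$ block of $x$, then $g_i\le|\mathcal N(X)|/|X|$. By (3.2), the average over $x$ of $\sum_{i<L}g_i$ is at most $\Lambda L$.

There are $n_{i+1}-n_i$ points $y$ for which $x,y$ has level $i$, and each has $u_{xy}\le n_{i+2}$. Therefore
$$\gamma_{xx}\ge\sum_{i<L}\frac{g_i-1}{g_ig_{i+1}}\ge\sum_{i<L}\frac{\ln g_i}{g_ig_{i+1}}.$$
Put $J=(4\Lambda L/\ln n)^2$, and call $i<L$ *bad* if $g^*=\max(g_i,g_{i+1})>J$. For a bad $i$ we have $\ln g_i\le\sqrt{g^*}\le g^*/\sqrt J$. The maximum can be taken at an index below $L$, and each $g_j$ serves as $g^*$ at most twice. The average over $x$ of $\sum_{\text{bad }i}\ln g_i$ is thus at most $2\Lambda L/\sqrt J=\frac12\ln n$. The remaining levels give
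$$\theta\ge\frac{\ln n}{4J^2}.$$
Under the stated hypotheses $J=O(1)$.

Finally, let $z$ be the farthest neighbor of $x$ in $G(t)$, and let $r$ be the number of points within distance $d_{xz}$ of $x$. Points at distance exactly $d_{xz}$ contribute at most 1 to $\gamma_{xz}$ in total. Farther points contribute at most $\sum_{j=r+1}^n1/j$. Hence $t\le1+\ln(n/r)$, and the degree of $x$ is at most $ne^{1-t}$.

Taking $t=\theta-\varepsilon$ shows that every $\varepsilon$-graph has $O(n^{2-1/(4J^2)})$ edges. The event that $\hat G$ is not an $\varepsilon$-graph adds $O(1)$ to the expectation of $m$. Decreasing the exponent saving absorbs the logarithmic factors. ∎

Theorem 4.3 shows that the hypothesis on the spread cannot be weakened to $\log\Delta=n^{o(1)}$. The rounded algorithm avoids that lower bound by allowing backward error.

**Theorem 4.6.** *The values $d'$ in (3.4) are symmetric and satisfy $|d'_{xy}-d_{xy}|\le\delta d_{xy}$. In deterministic time $(2/\delta)^{O(\kappa)}n\log\Delta$, the rounded algorithm computes the exact threshold and clusters of $d'$. It also computes the exact cohesion matrix of $d'$, represented by its diagonal and a partition of the other entries into constant blocks.*

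*Proof.* We have $|\ell_j(x,y)-d_{xy}|<R_j/2$ on every level. Applying this on levels $i$ and $i+1$ to a pair of index $i$ gives
$$(K-\tfrac12)R_i<d_{xy}<(2K+1)R_i.\tag{4.1}$$
In either case of (3.4), it follows that $|d'_{xy}-d_{xy}|<2R_i\le\delta d_{xy}$.

The partitions are nested, so the level-$i$ blocks of a pair determine whether its index is at least $i$ and, if so, the value of $d'$. By (3.4), smaller indices give strictly smaller values of $d'$. Every comparison with a distance of index $i$ is therefore determined by level-$i$ blocks. By (4.1), blocks at distance $O(KR_i)$ have index at most $i+O(1)$, so each such comparison among nearby blocks takes constant time. We use primes for quantities defined from $d'$.

In the first pass, consider level-$i$ blocks $X,Y$ whose pairs have index $i$. Their focus is the same for all pairs in $X\times Y$, and it is a union of level-$i$ blocks. By (4.1), its points are within $(4K+2)R_i$ of any $x\in X$. All these blocks appear in the list of $X$, so one scan of that list computes $u'_{xy}$.

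Let $F'_j(x)$ be the sum of $1/u'_{xy}$ over pairs $x,y$ of index at least $j$. One further scan per block computes these sums from the top level down.

In the second pass, let $x,z$ have index $i$. We split the sum defining $\gamma'_{xz}$ by the index $j$ of $x,y$.

- If $j<i$, then $\chi'(x,y,z)=0$.
- If $j\ge i+3$, then $d_{yz}>(8K-4)R_i-(2K+1)R_i>(2K+1)R_i$. The pair $y,z$ has index greater than $i$, so $\chi'(x,y,z)=1$. These points contribute $F'_{i+3}(x)$.
- If $i\le j\le i+2$, then $d_{xy}<(8K+4)R_i$, and the level-$i$ block of $y$ is in the list of the block of $x$. Both $\chi'(x,y,z)$ and $u'_{xy}$ depend only on level-$i$ blocks.

Thus $\gamma'$ is constant on each pair of level-$i$ blocks of index $i$, and one scan computes its value. The diagonal is $\gamma'_{xx}=F'_0(x)$, which gives the threshold.

The strong ties form a union of complete bipartite graphs $X\times Z$. Replacing each by a spanning tree preserves the components. All steps cost $K^{O(\kappa)}n$ per level. ∎

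## 5. Euclidean Clustering.

Listing the strong ties is wasteful when only the clusters are wanted. We now show that the link test in Algorithm 2 reduces to halfspace emptiness in the same dimension. Ball queries usually cost an extra dimension. That cost is avoided here because the relevant balls are determined by a small common set of pivots.

**Theorem 5.1.** *Fix $d$, and let $\mathcal S\subset\mathbb Z^d$ have $b$-bit coordinates. Suppose halfspace emptiness in $\mathbb R^d$, on $N$ objects with $O(b)$-bit data, takes time $T(N)\ge N$, where $T(N)/N$ is nondecreasing. Then an $\varepsilon$-clustering can be computed with probability at least $1-2n^{-3}$ in expected time*
$$O\big(b\,(\varepsilon^{-1}\log n)^{O(d)}\,T(n)\big).$$

*Proof.* Here $\Lambda=O(1)$ and $L=O(b)$. By Lemma 3.2 and Theorem 4.4, it suffices to decide which pairs of distinct neighbors have a link.

Fix such a pair $X,Z$ on level $i$. All $x\in X$ and $z\in Z$ satisfy $d_{xz}<6R_i$, so terms of level at least $i+4$ contribute their full weight, by (3.1). Let $P$ be the set of pivots of all neighbors of the blocks containing $X$ or $Z$ on levels $i,\dots,i+3$. Add one dummy integer point whose distance from $\mathcal S$ exceeds the diameter of $\mathcal S$. Then $|P|\le8\Lambda k+1$.

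Let $a_x(y)\ge0$ be the total weight of the terms at $x$ with pivot $y$ on these four levels. For $\sigma,\sigma'\in\{-1,0,1\}$, put $\varphi(\sigma,\sigma')=\mathbb I_{\sigma\ge0}(1+\sigma')/2$, which is nondecreasing in both arguments. Then
$$\hat\gamma^{(i)}_{xz}=F_{i+4}(x)+\sum_{y\in P}a_x(y)\,\varphi\big(\operatorname{sgn}(d_{xy}-d_{xz}),\operatorname{sgn}(d_{zy}-d_{xz})\big),\tag{5.1}$$
and the same formula holds with $x$ and $z$ exchanged.

*States.* For $p\in P$ and $s\in\{0,1\}$, we say that $x$ has the *state* $(p,s,\sigma)$, where
$$\sigma_y=\operatorname{sgn}\big(d_{xy}^2-d_{xp}^2+s/2\big)\qquad(y\in P).$$
Its *reach* in that state is $\rho_x=d_{xp}^2-s$. Squared distances are integers, which gives two facts.

1. If $d_{xz}^2\le\rho_x$, then $\operatorname{sgn}(d_{xy}-d_{xz})\ge\sigma_y$ for all $y\in P$.
2. For each $z\in\mathcal S$, some state of $x$ satisfies $d_{xz}^2\le\rho_x$ and $\operatorname{sgn}(d_{xy}-d_{xz})=\sigma_y$ for all $y\in P$.

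For the second fact, choose $p$ to minimize $d_{xp}$ subject to $d_{xp}\ge d_{xz}$. The dummy point ensures that $p$ exists. Take $s=0$ if equality holds and $s=1$ otherwise.

Each vector $\sigma$ is a sign vector of the $|P|$ affine functions $(x,w)\mapsto\|y\|^2-2\langle x,y\rangle+w$ on $\mathbb R^{d+1}$. An arrangement of $|P|$ hyperplanes there has $O(|P|^{d+1})$ faces. The points of $X\cup Z$ therefore have $O(|P|^{d+2})$ distinct states in total. We find them by listing the $2|P|$ states of each point and sorting.

*Filtering.* For each pair of states $(p,s,\sigma)$ and $(p',s',\sigma')$, let $X'$ consist of the points $x\in X$ that have the first state and satisfy
$$F_{i+4}(x)+\sum_{y\in P}a_x(y)\,\varphi(\sigma_y,\sigma'_y)\ge\hat\theta.$$
Define $Z'\subseteq Z$ in the same way, using the second state and $\varphi(\sigma'_y,\sigma_y)$. By (5.1), monotonicity, and the first fact, any $(x,z)\in X'\times Z'$ with
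$$\|x-z\|^2\le\min(\rho_x,\rho_z)\tag{5.2}$$
is a link. By the second fact, every link arises in this way from some pair of states.

*Searching.* To test (5.2), sort $X'\cup Z'$ by reach, split the list in half, and recurse on both halves. If $x$ is in the lower half and $z$ is in the upper half, then (5.2) reads $\|x-z\|^2\le\|x-p\|^2-s$. The terms $\|x\|^2$ cancel, leaving
$$2\langle x,p-z\rangle\le\|p\|^2-\|z\|^2-s.$$
Since $p$ and $s$ are fixed, this asks whether $x$ lies in a halfspace of $\mathbb R^d$ determined by $z$. (If $z=p$, the condition is constant.) The case where $z$ is in the lower half is symmetric. The recursion costs $O(T(|X|+|Z|)\log n)$.

There are $|P|^{O(d)}=O((\varepsilon^{-1}\log n)^{O(d)})$ pairs of states for each pair of blocks. On each level the sizes $|X|+|Z|$ are at most $n$ and sum to at most $2\Lambda n$, so the values $T(|X|+|Z|)$ sum to at most $2\Lambda T(n)$. Summing over the $O(b)$ levels proves the bound. ∎

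Exact real arithmetic is not needed here. Rounding the weights down to multiples of $2^{-q}$, where $2^{-q}\le\varepsilon/(8\Lambda kL)$, changes each entry by at most $\varepsilon/8$. The graph $\hat G$ remains an $\varepsilon$-graph, and Lemma 3.2 and the proof above hold for any nonnegative weights.

Define the *exponent* of a problem as the infimum of the $\alpha$ for which a bounded-error algorithm solves it on $n$ objects with $b$-bit data in $O(n^\alpha b^{O(1)})$ time.

**Corollary 5.2.** *For each fixed $d$ and each fixed $0<\varepsilon\le\frac1{10}$, the exponent of $\varepsilon$-clustering in $\mathbb Z^d$ equals the exponent of halfspace emptiness in $\mathbb R^d$. It is 1 for $d\le3$ and at most $2-2/(\lfloor d/2\rfloor+1)$ for $d\ge4$.*

*Proof.* The equality follows from Theorems 4.2 and 5.1, with logarithmically many repetitions of any bounded-error subroutine.

For $d\le3$, computing the convex hull and answering one extreme-point query per halfspace gives $T(N)=O(N\log N)$. For $d\ge4$, any $\zeta>0$, and $N\le S\le N^{\lfloor d/2\rfloor}$, emptiness queries take $O(N^{1+\zeta}/S^{1/\lfloor d/2\rfloor})$ time after $O(S^{1+\zeta})$ preprocessing [15]; see [1] for both results. Balancing the preprocessing against $N$ queries gives the stated exponent. ∎

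Any improvement to these classical bounds transfers to PaLD, and any faster PaLD clustering algorithm improves halfspace emptiness. For $d\ge5$, that problem has an $\Omega(N^{4/3})$ lower bound in a restricted model of partitioning algorithms [9].

## 6. Conclusion

This paper shows that PaLD on low-dimensional data needs neither all triplets nor all pairs. For fixed doubling dimension and polynomial spread, the cohesion matrix and its threshold can be approximated implicitly in near-linear time, and the approximate strong ties can be listed in time near-linear in the size of their graph. Clusters take near-linear time with a fixed backward error in any such metric, and with a fixed threshold tolerance for bounded-precision points in up to three Euclidean dimensions. In higher fixed dimensions, the exponent of the latter problem is exactly that of halfspace emptiness. Reducing the dependence on dimension and measuring the crossover with optimized cubic implementations remain to be done.

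## A. Block Construction

We prove Lemma 3.1 by the usual net construction [13, 14]. On each level we choose centers that are pairwise at least $R_i/8$ apart. We also record, for every point $x$, a center $v_i(x)$ at distance less than $R_i/8$. Levels are built from the top down and numbered afterward.

The top level has one center $x_0$ and radius $R_L=16\max_xd_{x_0x}$. To build level $i$, process the level-$(i+1)$ centers first and then the other points. A point becomes a center unless an existing level-$i$ center is at distance less than $R_i/8$. Each new center $a$ is filed under $v_{i+1}(a)$.

If $d_{xa}\le KR_i$, then $v_{i+1}(x)$ and $v_{i+1}(a)$ are within $KR_i+R_i/2\le KR_{i+1}$. It is therefore enough to compare $x$ with the centers filed under entries of the list of $v_{i+1}(x)$. A second scan of the same kind builds the level-$i$ lists. The centers examined lie within $(2K+1)R_i$ of $x$ and are $R_i/8$ apart, so there are $K^{O(\kappa)}$ of them.

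After $O(\log\Delta)$ levels every point is a center, and all nonzero distances are at least one eighth of the current radius. Adding $\lceil\log_2(8K)\rceil$ further levels ensures that they are at least $KR_0$.

Finally, put $\pi_0(x)=x$ and $\pi_i(x)=v_i(\pi_{i-1}(x))$, and let the level-$i$ blocks be the fibers of $\pi_i$. These partitions are nested. The distance from $x$ to its center $\pi_i(x)$ is at most $\sum_{j=1}^iR_j/8<R_i/4$. ∎
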